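\documentclass[preprint,3p,authoryear,a4paper]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\EQ}{\mathbb{E}^{\mathbb{Q}}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\Cov}{\operatorname{Cov}}

\begin{document}
\begin{frontmatter}

\title{On the optimality of equally spaced dividend dates at high frequency for spectrally negative L\'evy processes with completely monotone jumps and fixed transaction costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Companies pay dividends on equally spaced dates, whereas most explicit results on periodic dividends assume Poisson dates. We let the dates form an arbitrary renewal process (a \emph{calendar}), and ask what a calendar is worth and which one is best. The surplus is a spectrally negative L\'evy process with a completely monotone L\'evy density, ruin is monitored continuously, and each payment bears a fixed cost $\kappa\geq0$.

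For every calendar we construct explicit barriers $(b_u,b_l)$ and an explicit approximate value, and we bound the error of both. The bound is zero for Poisson dates. If the Laplace exponent is regularly varying with index $\alpha>1$, as it is in the presence of a Brownian component, the bound is exponentially small in $m^{-1/2}$ when the upper barrier stays away from zero. Here $m$ is the largest mean residual life of a gap.

Under the same condition, fix an initial surplus strictly between zero and the upper barrier of the problem with unrestricted dates. We prove that, for all sufficiently large frequencies $\gamma$, equally spaced dates give a strictly larger optimal value than every other calendar with frequency $\gamma$ and $m\leq(\log\gamma)^{-3}$. This comparison has no error term, and one frequency threshold serves for all competitors.
\end{abstract}

\begin{keyword}
Optimal periodic dividends \sep Renewal decision times \sep Fixed transaction costs \sep Wiener--Hopf factorisation
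\end{keyword}
\end{frontmatter}

\section{Introduction}

In the stability criterion of \citet{deF57}, a risky business is valued by the largest expected present value of dividends that it can distribute before ruin. The classical solutions allow payments at any instant. Real boards meet quarterly or yearly, and \emph{periodic} strategies were introduced to reflect this. Since fixed dates are hard to analyse, \citet*{AlChTh11} replaced them with Erlang($n$) gaps. Most later work takes $n=1$, so that the dates are Poisson.

The Poisson problem is well understood for spectrally negative L\'evy processes with a completely monotone L\'evy density. \citet*{NoPeYaYa18} proved that a periodic barrier strategy is optimal. \citet*{AvLaWo21} added fixed transaction costs, and obtained an optimal periodic $(b_u,b_l)$ strategy and its value in terms of scale functions. Less is available for other dates. \citet*{AlBaTh11} showed that band strategies are optimal for renewal dates, and \citet*{AvTuWo18} treated Erlang(2) gaps in the Brownian model. For fixed dates, \citet*{KeReSo21} characterised the value as a fixed point and computed it numerically. For the convergence of Erlang to fixed dates in optimal stopping, see the recent preprint arXiv:2612.16690.

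In this paper we address two questions that the Poisson model leaves aside. What replaces its formulae when the dates are not Poisson? And, given the average number of decisions per year, is equal spacing the best way to place them? Assuming throughout a completely monotone L\'evy density, we prove the following.
\begin{enumerate}
\item Every renewal calendar has its own scale function $\Z(x)=\E W_\delta(x+Y)$, where $Y$ is an overshoot with an explicit transform. It determines barriers $(b_u,b_l)$ and the value $W_\delta(x)/\Z'(b_u)$ for $x\leq b_u$. These solve the problem up to an explicit error, which is zero for Poisson dates (Theorem \ref{T.value}). Under the regular variation condition (RV) of Section \ref{S.ass}, for equally spaced dates and $x$ bounded away from $b_u$, the error is smaller than every power of the spacing.
\item Without transaction costs, the constant $1/\Z'(b_u)$ is uniquely maximised by equal spacing, at every frequency and among all renewal calendars. It increases with $n$ along the Erlang family (Theorem \ref{T.order}).
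\item Assume (RV), and fix any transaction cost and a positive surplus below the classical upper barrier. At all large frequencies $\gamma$, equal spacing uniquely maximises the \emph{true} optimal value among calendars whose mean residual life is at most $(\log\gamma)^{-3}$ (Theorem \ref{T.main}).
\end{enumerate}

\begin{remark}
The restriction in the third result is mild, since the mean gap is only $1/\gamma$. The result cannot be read off an expansion in powers of $1/\gamma$, because the competitor may be arbitrarily close to equal spacing and may vary with $\gamma$. We prove an inequality that is accurate beyond all powers, and then remove its error by amplifying a supposed counterexample.
\end{remark}

The starting point is an observation of \citet[Lemma 7.1]{AvLaWo21}: under their smoothness condition, the value with fixed costs is that of a costless barrier strategy at $b_u$. Several other ideas are borrowed. First order corrections by a limiting overshoot are classical; see \citet{Sie85}, \citet*{AsGlPi95}, \citet*{BrGlKo97} and \citet{BiIv20}. The use of ladder variables and maxima to verify threshold rules goes back to \citet*{DaLiTa72}; see \citet{ChSo20} for impulse control. Lemma \ref{L.barriers}(iii) adapts a standard argument of $(s,S)$ inventory theory \citep{Vei66}. That regular arrivals are best is a familiar principle for queues, where it follows from convexity \citep{Haj83}. Ruin and fixed costs destroy that convexity, and Lemmas \ref{L.kernel} and \ref{L.L} take its place.

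Section \ref{S.model} sets up the model, and Sections \ref{S.scale} and \ref{S.ass} collect known facts and our assumptions. Section \ref{S.prelim} defines $\Z$, and Section \ref{S.ver} gives a verification lemma. The three results are proved in Sections \ref{S.value}, \ref{S.compare} and \ref{S.opt}. An illustration and a conclusion follow. Two analytic estimates are left to the appendices.

\section{The model}\label{S.model}

The surplus before dividends is a spectrally negative L\'evy process $X$ whose paths are not monotone. Its Laplace exponent is $\psi(\theta)=\log\E e^{\theta X(1)}$ and its Gaussian coefficient is $\sigma$. We write $\PP_x$ when $X(0)=x$, and omit the index if $x=0$.

\begin{definition}
A \emph{calendar} with frequency $\gamma$ is a law $F$ on $(0,\infty)$ with mean $1/\gamma<\infty$. The decision dates $0=T_0<T_1<\dots$ have independent gaps with law $F$, and are independent of $X$. A generic gap is denoted by $T$. The \emph{equally spaced} calendar $F_*$ is the point mass at $1/\gamma$.
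\end{definition}

A strategy $\pi$ pays $\xi_n$ at $T_n$, $n\geq1$. The amount depends on the history of $X$ and of the dates up to $T_n$, and lies between zero and the available surplus. Put $X^\pi(t)=X(t)-\sum_{n\geq1}\xi_n1_{\{T_n\leq t\}}$ and $\tau^\pi=\inf\{t\geq 0:X^\pi(t)<0\}$. For a discount rate $\delta>0$ and a fixed cost $\kappa\geq0$, let
\[
V_F(x;\pi)=\E_x\sum_{n\geq1}e^{-\delta T_n}(\xi_n-\kappa)1_{\{\xi_n>0\}}1_{\{T_n\leq\tau^\pi\}},\qquad v_F(x)=\sup_\pi V_F(x;\pi).
\]
The periodic $(b_u,b_l)$ strategy $\pi_{b_u,b_l}$ brings the surplus down to $b_l$ at each date at which it is at least $b_u$, and pays nothing otherwise. Exponential $F$ gives the model of \citet{AvLaWo21}. Quantities that belong to $F_*$ carry the index $*$.

For an \emph{age} $a\geq0$ with $\PP(T>a)>0$, let $F_a$ be the law of $T-a$ given $T>a$. We write $\PP_{a,x}$ when $T_1$ has law $F_a$. The largest mean residual life is
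\[
m(F)=\sup_a\E[T-a\mid T>a]\in[1/\gamma,\infty].
\]
Finally, $A$ denotes the equilibrium waiting time, with density $\gamma\PP(T>t)$. Its law is a mixture of the $F_a$, and the dates are stationary if $T_1$ has this law.

\section{Scale functions}\label{S.scale}

The following facts can be found in \citet[Chapters 3 and 8]{Kyp14}. Let $\phi_q$ be the largest root of $\psi=q$, and abbreviate
\[
\Phi=\phi_\delta,\qquad \zeta(q)=\phi_{\delta+q},\qquad\zeta_0=\zeta-\Phi .
\]
The scale function $W=W_\delta$ is continuous on $[0,\infty)$, with Laplace transform $1/(\psi(\theta)-\delta)$ for $\theta>\Phi$. Let $\tau_0^-$ and $\tau_z^+$ be the first passage times of $X$ strictly below $0$ and strictly above $z$. Then
\begin{align}
\E_x[e^{-\delta t}W(X(t));t<\tau_0^-]&=W(x), &&x\geq0,\label{E.mart}\\
\int_0^\infty e^{-(\delta+q)t}\,\PP(X(t)\in dy)\,dt&=\zeta'(q)e^{-\zeta(q)y}dy,&&y>0,\ q\geq0.\label{E.res}
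\end{align}
Let $\Q$ be the Esscher measure with density process $e^{\Phi(X(t)-X(0))-\delta t}$. It leaves the calendar unchanged. Under $\Q$ the process $X$ has mean rate $\psi'(\Phi)\in(0,\infty)$, and $(\tau_z^+)_{z\geq0}$ is a subordinator with Laplace exponent $\zeta_0$.

\section{Additional assumptions}\label{S.ass}

As in \citet{AvLaWo21}, we assume throughout:
\begin{quote}
(CM) The L\'evy measure of $-X$ has a completely monotone density, possibly zero.
\end{quote}
By \citet{Loe09b}, as recalled in Section 5 of \citet{AvLaWo21}, there is then a finite measure $\mu$ on $(0,\infty)$ with
\begin{equation}\label{E.W}
W(x)=\frac{e^{\Phi x}}{\psi'(\Phi)}-\int e^{-ux}\mu(du).
\end{equation}
As $X$ is not a pure drift, $\mu\neq0$. The function $W'$ is strictly convex, and we call $\bar b$ its minimiser on $[0,\infty)$. The law of $X(t)-X(0)$ has no atom in $(-\infty,0]$, so $\PP_x(\tau_0^-=t)=0$ for $x\geq0$ and $t>0$.

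A Stieltjes function has the form $a+\int_{[0,\infty)}(q+r)^{-1}\varsigma(dr)$ with $a\geq0$ and $\varsigma\geq0$. A function $f\neq0$ is complete Bernstein if $f(q)/q$ is Stieltjes or, equivalently, if $1/f$ is. \citet[Theorem 1.1]{Kwa19} proved that the Wiener--Hopf factors of a process with completely monotone jumps are complete Bernstein in each variable. In our case,
\begin{equation}\label{E.CBF}
\zeta\quad\text{and}\quad B(\theta)=\frac{\psi(\theta)-\delta}{\theta-\Phi}\quad\text{are complete Bernstein functions.}
\end{equation}

The second assumption is used only where it is stated:
\begin{quote}
(RV) $\psi$ is regularly varying at infinity with index $\alpha\in(1,2]$.
\end{quote}
It holds if $\sigma>0$, and for stable and tempered stable processes of index above one. It fails for processes of bounded variation.

\section{Preliminary results}\label{S.prelim}

\subsection{The scale function of a calendar}

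Let $N$ be the first $n\geq1$ with $X(T_n)>0$. Define
\[
K(dy)=\E[e^{-\delta T};X(T)\in dy],\qquad\Gamma(dy)=\E[e^{-\delta T_N};X(T_N)\in dy,\ N<\infty],
\]
and define $\Gamma^-$ in the same way from the first $n\geq1$ with $X(T_n)\leq0$. All three measures have mass below one. They act on functions by $Kf(x)=\int f(x+y)K(dy)$, and likewise for $\Gamma$ and $\Gamma^-$. Apply the Wiener--Hopf and Spitzer identities \citep[XII.7 and XVIII.3]{Fel71} to the walk with step law $K/\E e^{-\delta T}$ and discount factor $\E e^{-\delta T}$. They give
\begin{gather}
I-K=(I-\Gamma^-)(I-\Gamma),\label{E.WH}\\
1-\int e^{-uy}\Gamma(dy)=\exp\Big(-\sum_{n\geq1}\frac1n\E[e^{-\delta T_n-uX(T_n)};X(T_n)>0]\Big),\quad u\geq0.\label{E.Spitzer}
\end{gather}
Under $\Q$, the ladder height $X(T_N)$ has law $e^{\Phi y}\Gamma(dy)$. The same reference and Wald's identity give
\begin{equation}\label{E.Wald}
\EQ X(T_N)=\frac{\psi'(\Phi)}{\gamma}\exp\Big(\sum_{n\geq1}\frac1n\Q(X(T_n)\leq0)\Big)<\infty .
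\end{equation}

\begin{definition}
Let $Y$ have density $\bar h^{-1}e^{-\Phi y}\Q(X(T_N)>y)$ on $(0,\infty)$, where $\bar h$ is the normalising constant. The scale function of the calendar is $\Z(x)=\E W(x+Y)$, $x\geq0$.
\end{definition}

The density of $Y$ is bounded, and is $e^{-\Phi y}$ times a nonincreasing integrable function. Hence $\E Y\leq1/\Phi$, $\E e^{\Phi Y}<\infty$, and $u\E e^{-uY}$ is bounded. By \eqref{E.W},
\begin{equation}\label{E.Z}
\Z(x)=\frac{\E e^{\Phi Y}}{\psi'(\Phi)}e^{\Phi x}-\int\E e^{-uY}\,e^{-ux}\mu(du).
\end{equation}
Thus $\Z'$ is positive, continuous and strictly convex on $[0,\infty)$, and tends to infinity. Its minimiser $b_0$ is at most $\bar b$. Also, $\Z'-\Phi\Z$ is positive and convex. Part (iii) below makes \eqref{E.Z} explicit.

\begin{lemma}\label{L.Y}
\begin{enumerate}
\item[(i)] If $k$ is a linear combination of $x$, $W(x)$ and functions $e^{-ux}$ with $u\geq0$, then $\Gamma k(x)-k(x)=\bar h\,\E[(k'-\Phi k)(x+Y)]$ for $x\geq0$.
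\item[(ii)] Let the dates be stationary, and let $O$ be the first positive value of $X(T_n)$. Then the measure $e^{-\Phi y}\Q(O\in dy)$ is proportional to the law of $Y$.
\item[(iii)] For $u\geq0$,
\begin{align*}
\log\E e^{-uY}&=\log\frac{\Phi}{\Phi+u}+\sum_{n\geq1}\frac1n\E\big[e^{-\delta T_n}(1-e^{-uX(T_n)^+})\big],\\
\log\E e^{\Phi Y}&=\log\frac{\Phi\psi'(\Phi)}{\gamma}+\sum_{n\geq1}\frac1n\Big(\Q(X(T_n)\leq0)+\E[e^{-\delta T_n};X(T_n)>0]\Big).
\end{align*}
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The left side is $\EQ[e^{-\Phi X(T_N)}k(x+X(T_N))-k(x)]$. This equals $\EQ\int_0^{X(T_N)}e^{-\Phi y}(k'-\Phi k)(x+y)dy$.

(ii) Let $O_z$ be the overshoot of $(X(T_n))$ over $z\geq0$. We have $X(\tau_z^+)=z$, and $\tau_z^+$ is independent of the stationary dates. Hence $O_z$ has the law of $O$ for every $z$. The successive records of $(X(T_n))$ form a delayed renewal process. Average over $z\in[0,l]$ and let $l\to\infty$. The renewal reward theorem shows that $O$ has the equilibrium law of the ladder height, whose density is proportional to $\Q(X(T_N)>y)$.

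(iii) Part (i) gives $1-\int e^{-uy}\Gamma(dy)=\bar h(\Phi+u)\E e^{-uY}$, including at $u=0$. By definition, $\E e^{\Phi Y}=\EQ X(T_N)/\bar h$. Now use \eqref{E.Spitzer} and \eqref{E.Wald}.
\end{proof}

\subsection{Loss of memory at a passage time}

Let $R_z$ be the time from $\tau_z^+$ to the first later date. With $\|\cdot\|$ the total variation norm, put
\[
\eta(z)=\sup_a\|\Q_{a,0}(R_z\in\cdot)-\PP(A\in\cdot)\|,\qquad\varepsilon(z)=\frac2\Phi e^{-\Phi z}\eta(z).
\]
So $\eta(z)$ measures how much the calendar remembers of its initial age once the surplus has risen by $z$. It is nonincreasing, by the Markov property of the age at passage times.

\begin{lemma}\label{L.mix}
For Poisson dates, $\eta=0$. For equally spaced dates,
\begin{equation}\label{E.eta}
\eta(z)^2\leq2\sum_{n\geq1}\exp\big(-2z\operatorname{Re}\zeta_0(2\pi in\gamma)\big).
\end{equation}
Under (RV), there are $C,m_0>0$, depending only on $X$ and $\delta$, such that $\eta(z)\leq C\exp(-C^{-1}z\,m(F)^{-1/2})$ for every calendar with $m(F)\leq m_0$.
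\end{lemma}
\begin{proof}
See Appendix A.
\end{proof}

\section{Verification lemma}\label{S.ver}

The candidate of the next section does not solve the Bellman equation exactly. However, its defect is charged only at ruin, and hence at most once.

\begin{lemma}\label{L.ver}
Let $H$ and $\widehat H$ be Borel functions on $[0,\infty)$, with $\widehat H(x)-x$ bounded, and let $\varepsilon\geq0$. Suppose that for all $x\geq0$:
\begin{enumerate}
\item $\widehat H(x)\geq H(x-\xi)+(\xi-\kappa)1_{\{\xi>0\}}$ for $0\leq\xi\leq x$, with equality for the payment of $\pi_{b_u,b_l}$;
\item $\big|\E_x[e^{-\delta T}\widehat H(X(T));T<\tau_0^-]-H(x)\big|\leq\varepsilon\,\PP_x(\tau_0^-<T)$.
\end{enumerate}
Then $H-\varepsilon\leq V_F(\cdot\,;\pi_{b_u,b_l})\leq v_F\leq H+\varepsilon$.
\end{lemma}

\begin{proof}
The conditions show that $H$ is bounded below and that $H\leq\widehat H$. All sums below converge absolutely, because $X^\pi\leq X$ and $\psi(\Phi/2)<\delta$. Fix $\pi$, let $E_n=\{T_n\leq\tau^\pi\}$, and put $a_n=\E_x[e^{-\delta T_n}H(X^\pi(T_n));E_n]$. Conditioning at $T_n$ gives
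\[
\E_x[e^{-\delta T_{n+1}}(\xi_{n+1}-\kappa)1_{\{\xi_{n+1}>0\}};E_{n+1}]+a_{n+1}\leq a_n+\varepsilon\,\PP_x(E_n\setminus E_{n+1}).
\]
Sum over $n\geq0$, and use $a_0=H(x)$ and $\liminf a_n\geq0$. This gives the upper bound. For $\pi_{b_u,b_l}$ the reverse inequality holds with $-\varepsilon$ in place of $\varepsilon$. In that case $a_n\to0$, since $X^\pi(T_n)\leq b_u$ for $n\geq1$.
\end{proof}

\section{Value function and the choice of $(b_u,b_l)$}\label{S.value}

\subsection{Existence of the barriers}

For $b\geq b_0$, define
\begin{equation}\label{E.k}
c=\frac1{\Z'(b)},\qquad\beta=c\Z(b)-b-\E Y,\qquad k(x)=x+\beta-cW(x).
\end{equation}
These constants make $\E k(b+Y)=\E k'(b+Y)=0$. By Lemma \ref{L.Y}(i),
\begin{equation}\label{E.rho}
\rho_b(x):=\Gamma k(x)-k(x)=\bar h\Big[1-\frac{\Z'(x)}{\Z'(b)}+\Phi\int_x^b\Big(1-\frac{\Z'(z)}{\Z'(b)}\Big)dz\Big].
\end{equation}
With the finite renewal measure $U=\sum_{n\geq0}\Gamma^{*n}$, put
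\[
G_b(y)=\int\rho_b\big((y+z)\wedge b\big)U(dz),\quad y\geq0,\qquad\KK(b)=\max_{0\leq y\leq b}G_b(y).
\]
Since $\rho_b(b)=0$, we have $G_b=0$ on $[b,\infty)$. On $[0,b]$ we have $G_b=\rho_b+\Gamma G_b$.

\begin{lemma}\label{L.barriers}
\begin{enumerate}
\item[(i)] $\rho_b$ is concave on $[0,\infty)$ and nonincreasing on $[b,\infty)$.
\item[(ii)] $\KK$ is an increasing bijection from $[b_0,\infty)$ onto $[0,\infty)$.
\item[(iii)] $G_b(y)\leq G_b(x)+\KK(b)$ whenever $0\leq y\leq x$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The function $\rho_b$ is affine minus $\bar hc(\Z'-\Phi\Z)$, so it is concave. Its right derivative at $b$ is $-\bar hc\Z''(b+)\leq0$.

(ii) The function $G_b(y)$ is jointly continuous, so $\KK$ is continuous. By \eqref{E.rho}, $\rho_{b_0}\leq0$ on $[0,b_0]$, so $\KK(b_0)=0$. For $b>b_0$ and $x\leq b$,
\[
\partial_b\rho_b(x)=\bar h\frac{\Z''(b)}{\Z'(b)^2}\big[\Z'(x)+\Phi(\Z(b)-\Z(x))\big]>0 .
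\]
Also $\rho_b\geq0$ on $[b_0,b]$. As $U$ has an atom at zero, $\KK$ is strictly increasing. Finally, $\rho_b(0)\geq\bar h(\Phi b-\Z'(0)/\Z'(b))\to\infty$. Once $\rho_b(0)\geq0$, concavity gives $\rho_b\geq0$ on $[0,b]$, and then $\KK(b)\geq\rho_b(0)$.

(iii) Let $x_0$ be the first point of $[0,b]$ at which $\rho_b\geq0$. By concavity, $\rho_b$ is nondecreasing on $[0,x_0]$ and nonnegative on $[x_0,b]$. Hence $G_b\geq0$ on $[x_0,\infty)$. Let $S\in[0,\infty)$ be the supremum of $G_b(y)-G_b(x)$ over $0\leq y\leq x$. If $x\geq x_0$, this difference is at most $\KK(b)$. If $x<x_0$, the equation $G_b=\rho_b+\Gamma G_b$ bounds it by $pS$, where $p<1$ is the mass of $\Gamma$. Thus $S\leq\max(\KK(b),pS)$, and so $S\leq\KK(b)$.
\end{proof}

\begin{definition}\label{D.barriers}
The upper barrier $b_u$ is the root of $\KK(b_u)=\kappa$. If $\kappa>0$, the lower barrier $b_l$ is a maximiser of $G_{b_u}$. If $\kappa=0$, we take $b_l=b_u=b_0$. We write $c_F=1/\Z'(b_u)$.
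\end{definition}

\subsection{The value function}

Fix $b\geq b_0$, and let $S_b$ be the first date $T_n$, $n\geq1$, at which $X>b$. Define, on the whole line,
\[
w(x)=k(x)\quad(x>b),\qquad w(x)=\E_x[e^{-\delta S_b}k(X(S_b))]\quad(x\leq b).
\]
Ruin plays no part in this definition. For an age $a$, let $e(a,x)=\E_{a,x}[e^{-\delta T_1}w(X(T_1))]$.

\begin{lemma}\label{L.w}
\begin{enumerate}
\item[(i)] $w=k+G_b$ on $[0,\infty)$.
\item[(ii)] $Kw\leq w$, with equality on $(-\infty,b]$.
\item[(iii)] $|e(a,x)|\leq\varepsilon(b-x)$ for all $a$ and all $x\leq b$. In particular, $|w(x)|\leq\varepsilon(b-x)$ for $x\leq b$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $z\geq0$, write $k(b+z)=[c\Z(b)+z]-[\E Y+cW(b+z)]$. By \eqref{E.W} and \eqref{E.Z}, $c\Z(b)\leq1/\Phi$ and $cW(b+z)\leq e^{\Phi z}/\Phi$. Both brackets are nonnegative, so
\begin{equation}\label{E.kbound}
|k(b+z)|\leq\frac2\Phi e^{\Phi z}.
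\end{equation}
Changing measure, $|w(x)|\leq(2/\Phi)e^{\Phi(x-b)}$ for all $x$. The function $e^{\Phi y}$ has integral at most one under $K$, $\Gamma$ and $\Gamma^-$. Hence all integrals below converge absolutely.

(i) For $x\leq b$, the date $S_b$ does not precede the first ladder date, so $w(x)=\Gamma w(x)$. Thus $w-k$ vanishes on $(b,\infty)$ and solves $f=\rho_b+\Gamma f$ on $[0,b]$. Since $\Gamma$ has mass below one, $G_b$ is the only bounded solution.

(ii) The function $j=w-\Gamma w$ is zero on $(-\infty,b]$ and equals $-\rho_b$ on $(b,\infty)$. By Lemma \ref{L.barriers}(i), it is nonnegative and nondecreasing. By \eqref{E.WH}, $w-Kw=j-\Gamma^-j$. As $\Gamma^-$ lives on $(-\infty,0]$ and has mass below one, this is nonnegative, and it is zero on $(-\infty,b]$.

(iii) Let $g(s)$ be the $\Q$-expectation of $e^{-\Phi(X(S_b)-b)}k(X(S_b))$ when $X(0)=b$ and $T_1=s$. By \eqref{E.kbound}, $|g|\leq2/\Phi$. By Lemma \ref{L.Y}(ii), $\E g(A)$ is a multiple of $\E k(b+Y)=0$. The strong Markov property at $\tau_b^+$ gives
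\[
e(a,x)=\E_{a,x}[e^{-\delta S_b}k(X(S_b))]=e^{-\Phi(b-x)}\,\EQ_{a,0}\,g(R_{b-x}).
\]
The bound now follows from the definition of $\eta$. Finally, $w(x)=e(0,x)$.
\end{proof}

\begin{theorem}\label{T.value}
Assume (CM), and let the calendar $F$ and the cost $\kappa\geq0$ be arbitrary. Choose $(b_u,b_l)$ by Definition \ref{D.barriers}, construct $w$ with $b=b_u$, and put $H=c_FW+Kw$. Then
\[
H(x)-\varepsilon(b_u)\leq V_F(x;\pi_{b_u,b_l})\leq v_F(x)\leq H(x)+\varepsilon(b_u),\qquad x\geq0 .
\]
In particular, $\pi_{b_u,b_l}$ is within $2\varepsilon(b_u)$ of optimal from every surplus, and
\begin{equation}\label{E.formula}
\Big|v_F(x)-\frac{W(x)}{\Z'(b_u)}\Big|\leq2\varepsilon(b_u-x),\qquad0\leq x\leq b_u .
\end{equation}
\end{theorem}

\begin{proof}
We apply Lemma \ref{L.ver} with $\widehat H=c_FW+w$. By Lemma \ref{L.w}, $\widehat H(x)=x+\beta+G_{b_u}(x)$ and $H\leq\widehat H$, with equality on $[0,b_u]$. For $0\leq y<x$, Lemma \ref{L.barriers}(iii) gives
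\[
H(y)+x-y-\kappa\leq x+\beta+G_{b_u}(y)-\kappa\leq\widehat H(x).
\]
Both inequalities are equalities if $x\geq b_u$ and $y=b_l$. This proves condition 1.

By \eqref{E.mart} and the strong Markov property at $\tau_0^-$, which is independent of $T$,
\[
\E_x[e^{-\delta T}\widehat H(X(T));T<\tau_0^-]=H(x)-\E_x\big[e^{-\delta\tau_0^-}e(\tau_0^-,X(\tau_0^-));\tau_0^-<T\big].
\]
Since $X(\tau_0^-)\leq0$, Lemma \ref{L.w}(iii) gives condition 2 with $\varepsilon=\varepsilon(b_u)$. Lastly, \eqref{E.formula} holds because $|H(x)-c_FW(x)|=|w(x)|\leq\varepsilon(b_u-x)$ and $\varepsilon$ is nonincreasing.
\end{proof}

\begin{remark}
For Poisson dates, \eqref{E.res} shows that $K$, and hence $\Gamma$, has a density proportional to $e^{-\phi_{\gamma+\delta}y}$ on $(0,\infty)$. So $Y$ is exponential with rate $\phi_{\gamma+\delta}$, and $\Z$ is a multiple of the function $Z_{\gamma,\delta}$ of \citet{AvLaWo21}. Also $\varepsilon=0$, so $w=0$ on $(-\infty,b_u]$. The equation $G_{b_u}(b_l)=\kappa$ becomes their smoothness condition $c_F(W(b_u)-W(b_l))=b_u-b_l-\kappa$. Their optimality theorem is therefore the case of Theorem \ref{T.value} with zero error.
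\end{remark}

\section{Comparison of calendars}\label{S.compare}

Let $F\neq F_*$ have the same frequency as $F_*$. We shift $Y_*$ so that the growing terms in \eqref{E.Z} agree, and then compare the decaying terms. Define $d$ and $D(u)$, $u>0$, by
\begin{equation}\label{E.dD}
\E e^{\Phi(Y_*+d)}=\E e^{\Phi Y},\qquad\E e^{-u(Y_*+d)}=e^{-uD(u)}\,\E e^{-uY}.
\end{equation}
Let $D(0)=D(0+)=d+\E Y_*-\E Y$. For $u\geq0$, put
\[
h_u(x)=\frac{e^{\Phi x}-1}{\Phi}-\int_0^xe^{-uy}dy,\qquad f_u(t)=e^{-\delta t}\,\E h_u(X(t)^+).
\]
The function $f_u$ is continuous, with $f_u(0)=0$. It tends to $1/\Phi$, because $\Q(X(t)>0)\to1$. By Lemma \ref{L.Y}(iii), $\Phi^{-1}\log\E e^{\Phi Y}+u^{-1}\log\E e^{-uY}$ is the convergent series $\sum_nn^{-1}\E[1/\Phi-f_u(T_n)]$, plus a term that depends on the calendar only through $\gamma$. The same holds in the limit $u\downarrow0$, by monotone convergence. Therefore
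\begin{equation}\label{E.S}
D(u)=\mathcal S[f_u],\qquad\text{where}\quad\mathcal S[f]=\sum_{n\geq1}\frac1n\big(f(n/\gamma)-\E f(T_n)\big).
\end{equation}
The function $f_u$ need not be concave, so Jensen's inequality does not give the sign of $D(u)$. The next lemma concerns only the surplus, and the one after it only the calendar.

\begin{lemma}\label{L.kernel}
For each $u\geq0$ there are nonnegative measures $M_u$ and $N_u$ on $(0,\infty)$ such that
\[
f_u(t)=\int\!\!\int_0^tse^{-rs}ds\,M_u(dr),\qquad\frac{f_0(t)}\Phi-\frac{f_u(t)}{\Phi+u}=\int\!\!\int_0^ts^2e^{-rs}ds\,N_u(dr).
\]
Moreover, $\inf_{u\geq0}M_u(J)>0$ for some compact interval $J\subset(0,\infty)$.
\end{lemma}

\begin{proof}
The Laplace transform of $h_u$ is $(\Phi+u)/(\theta(\theta-\Phi)(\theta+u))$. Write $\zeta=\zeta(q)$, so that $q=(\zeta-\Phi)B(\zeta)$. By \eqref{E.res},
\begin{equation}\label{E.fhat}
\widetilde f_u(q):=q\int_0^\infty e^{-qt}f_u(t)dt=(\Phi+u)\,\zeta'\,\frac{B(\zeta)}{\zeta}\,\frac1{\zeta+u}.
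\end{equation}
Below, a \emph{mixture} is an integral against a nonnegative measure. By \eqref{E.CBF}, $B(\zeta)/\zeta$ is a mixture of $1$ and of the functions $1/(\zeta+z)$, $z\geq0$. Now
\[
\frac1{\zeta+u}=\int_u^\infty\frac{dy}{(\zeta+y)^2},\qquad\frac1{(\zeta+z)(\zeta+u)}=\int_0^1\frac{d\lambda}{(\zeta+\lambda z+(1-\lambda)u)^2}.
\]
So $\widetilde f_u$ is a mixture of the functions $\zeta'/(\zeta+y)^2=-\partial_q(\zeta+y)^{-1}$, $y\geq0$. By \eqref{E.CBF} again, $(\zeta+y)^{-1}$ is a Stieltjes function of $q$. It is finite at zero and vanishes at infinity, so it is a mixture of $(q+r)^{-1}$, $r>0$. Hence $\widetilde f_u$ is a mixture of $(q+r)^{-2}$. Laplace inversion gives the first formula.

By \eqref{E.fhat},
\[
\frac{\widetilde f_0}\Phi-\frac{\widetilde f_u}{\Phi+u}=\frac u{\Phi+u}\cdot\widetilde f_u\cdot\frac1\zeta .
\]
The right side is a mixture of the products
\[
\frac{1}{(q+r)^{2}(q+r')}=\int_0^1\frac{2\lambda\,d\lambda}{(q+\lambda r+(1-\lambda)r')^{3}}.
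\]
Inversion gives the second formula.

Finally, $\nu_u(dr)=\Phi r^{-2}M_u(dr)$ is a probability measure, and $\Phi f_u(t)=\int[1-(1+rt)e^{-rt}]\nu_u(dr)$. We have $f_0(t)\leq f_u(t)\leq\Phi^{-1}\E[e^{\Phi X(t)^+}-1]$. The lower bound tends to $1/\Phi$ as $t\to\infty$, and the upper bound tends to $0$ as $t\downarrow0$. Hence the family $(\nu_u)$ is tight on $(0,\infty)$, which proves the last claim.
\end{proof}

\begin{lemma}\label{L.L}
The function
\[
L(r)=\frac1r\log\frac{\E e^{-rA_*}}{\E e^{-rA}}=\frac1r\log\frac{1-e^{-r/\gamma}}{1-\E e^{-rT}},\qquad r>0,
\]
is positive and convex, and $-L'(r)\geq L(r)\,\E e^{-rA}/(6\gamma)$.
\end{lemma}

\begin{proof}
Realise $A_*$ and $A$ as quantile transforms of one uniform variable. The variable $A_*$ is uniform on $(0,1/\gamma)$, and $A$ has a nonincreasing density bounded by $\gamma$. Hence $\Delta=A-A_*$ is a convex nondecreasing function of $A_*$ that vanishes at zero, but not identically.

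Fix $\lambda\in(0,1]$, and put $R=A_*+\lambda\Delta$. Then $R$ has a nonincreasing density bounded by $\gamma$, and $A_*$ is a concave function of $R$. So $\Delta=(R-A_*)/\lambda$ is also a convex nondecreasing function of $R$ that vanishes at zero. Let $\E_{r,\lambda}$ denote expectation after tilting by $e^{-rR}$. Differentiating $\log\E e^{-rR}$ in $\lambda$ gives
\[
L(r)=\int_0^1\E_{r,\lambda}\Delta\,d\lambda>0 .
\]
In the rest of the proof, moments of $R$ and $\Delta$ are taken under the tilted law, and $\bar R=\E R$. Then
\[
\partial_r\E_{r,\lambda}\Delta=-\Cov(\Delta,R),\qquad\partial_r^2\E_{r,\lambda}\Delta=\Cov\big(\Delta,(R-\bar R)^2\big).
\]
The tilted density of $R$ is still nonincreasing. Thus $R$ is distributed as a standard uniform variable times an independent positive variable, with moments $m_j$ say. This gives $\E R^2=m_2/3\geq\frac43\bar R^2$. Since $m_1m_3\geq m_2^2$, it also gives
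\[
\E(R-\bar R)^3=\frac{m_3-2m_1m_2+m_1^3}{4}\geq\frac{(m_2-m_1^2)^2}{4m_1}\geq0 .
\]

The ratio $\Delta/R$ is nondecreasing in $R$. Chebyshev's association inequality, under the law biased by $R$, gives $\E[\Delta R]/\E\Delta\geq\E R^2/\bar R$. Hence $\Cov(\Delta,R)\geq\bar R\,\E\Delta/3$. The tilted density is at most $\gamma/\E e^{-rA}$, so $\bar R\geq\E e^{-rA}/(2\gamma)$. Integrating over $\lambda$ proves the bound on $-L'$.

For convexity, note that $\Delta$ is a mixture of the functions $(R-s)^+$, $s\geq0$. It therefore suffices to prove that
\[
C(s)=\Cov\big((R-s)^+,(R-\bar R)^2\big)=\int_s^\infty\E\big[(R-\bar R)^2-\operatorname{Var}R;\ R>t\big]dt
\]
is nonnegative. The quadratic in the expectation has mean zero and is negative exactly on an interval. So the integrand is first nonpositive and then nonnegative in $t$. Thus $C$ first increases and then decreases to zero. As $C(0)=\E(R-\bar R)^3\geq0$, we have $C\geq0$.
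\end{proof}

\begin{lemma}\label{L.D}
For every $u\geq0$,
\begin{equation}\label{E.D}
0<D(u)=\int(-L'(r))M_u(dr)\leq\frac{\Phi+u}\Phi D(0).
\end{equation}
Moreover, $d\geq0$. For $b\geq0$,
\begin{equation}\label{E.slope}
\Z'(b)-\Z_*'(b+d)=\int ue^{-ub}\,\E e^{-uY}\big(1-e^{-uD(u)}\big)\mu(du)>0 .
\end{equation}
For $b>0$ and $c=1/\Z'(b)$,
\begin{equation}\label{E.intercept}
\big[b+d+\E Y_*-c\Z_*(b+d)\big]-\big[b+\E Y-c\Z(b)\big]\geq\frac{c\Z''(b)}\Phi D(0).
\end{equation}
\end{lemma}

\begin{proof}
Summing the logarithmic series gives $\mathcal S[\int_0^te^{-rs}ds]=L(r)$. Differentiating termwise in $r$ gives
\[
\mathcal S\Big[\int_0^ts^je^{-rs}ds\Big]=(-1)^jL^{(j)}(r),\qquad j=1,2 .
\]
Insert the two representations of Lemma \ref{L.kernel} in \eqref{E.S}. To interchange sum and integral, apply Tonelli's theorem to $f(\infty)-f$, separately for each calendar. We obtain the equality in \eqref{E.D}, and
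\[
\frac{D(0)}{\Phi}-\frac{D(u)}{\Phi+u}=\int L''(r)N_u(dr).
\]
Lemma \ref{L.L} now gives both inequalities in \eqref{E.D}. Zero is in the support of $Y$ and of $Y_*$, so $d=\lim_{u\to\infty}D(u)\geq0$.

Equation \eqref{E.slope} follows from \eqref{E.Z} and \eqref{E.dD}. In the same way, the left side of \eqref{E.intercept} equals
\[
D(0)-c\int e^{-ub}\,\E e^{-uY}\big(1-e^{-uD(u)}\big)\mu(du)\geq D(0)\Big[1-\frac c\Phi\int u(\Phi+u)e^{-ub}\,\E e^{-uY}\mu(du)\Big],
\]
where we used $1-e^{-y}\leq y$ and \eqref{E.D}. The last integral is $\Phi\Z'(b)-\Z''(b)$.
\end{proof}

\begin{theorem}\label{T.order}
Assume (CM), and let $\kappa=0$. At every frequency, $c_F<c_*$ for every calendar $F\neq F_*$. For Erlang($n$) calendars of a given frequency, $c_F$ is strictly increasing in $n$.
\end{theorem}

\begin{proof}
As $1/c_F=\min\Z'$, the first claim follows from \eqref{E.slope}.

The proof of \eqref{E.slope} used only $L'<0$. For this it is enough that $\Delta$ is nondecreasing and nonconstant, since then $\Cov(\Delta,R)>0$. So we may replace the pair $(F,F_*)$ by the Erlang pair $(F_n,F_{n+1})$, once this property is checked. The function $F_n^{-1}\circ F_{n+1}$ is convex \citep{vZw64}. Hence $(F_n^{-1})'-(F_{n+1}^{-1})'$ changes sign once, from negative to positive. Its integral against $(1-v)dv$ over $(0,1)$ is zero, because the means agree. So its integral over any $(v_0,1)$ is nonnegative. This says that $F_n$ has the larger integrated tail at equal survival probabilities. Equivalently, it has the smaller survival probability at equal integrated tails. Its equilibrium quantile function therefore has the larger slope, and $\Delta$ is nondecreasing. It is nonconstant because $F_n\neq F_{n+1}$.
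\end{proof}

\section{Optimality of equally spaced dates}\label{S.opt}

In this section we assume (RV), fix $\kappa\geq0$, and compare the true values. For $b>\bar b$, let
\[
\KK_\infty(b)=\max_{0\leq y\leq b}\int_y^b\Big(1-\frac{W'(z)}{W'(b)}\Big)dz .
\]
This function increases continuously and strictly from $0$ to $\infty$, and the maximum is attained only in $[0,\bar b]$. Let $b_u^\infty$ be the root of $\KK_\infty=\kappa$ if $\kappa>0$, and let $b_u^\infty=\bar b$ if $\kappa=0$. This is the upper barrier of the problem with unrestricted dates \citep{Loe08,Loe09a}. We fix $x\in(0,b_u^\infty)$.

Let $\mathcal F_\gamma$ be the set of calendars with frequency $\gamma$ and $m(F)\leq2(\log\gamma)^{-3}$. Limits are taken as $\gamma\to\infty$. They are uniform over $\mathcal F_\gamma$, and constants $C$ depend on neither $\gamma$ nor $F$. A quantity is \emph{negligible} if it is uniformly $O(\gamma^{-n})$ for every $n$. By Lemma \ref{L.mix}, $\varepsilon(z)$ is negligible for each fixed $z>0$. We measure the irregularity of a calendar by
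\[
\omega(F)=\E\chi(\gamma T),\qquad\chi(\theta)=(\theta-1)^2\wedge|\theta-1| .
\]
Note that $\omega(F)\leq2$, and that $\omega(F)=0$ only for $F=F_*$.

\begin{lemma}\label{L.gap}
For large $\gamma$ and all $F\in\mathcal F_\gamma$,
\[
v_F(x)\leq v_*(x)-C^{-1}\gamma^{-2}\omega(F)+\text{a negligible term}.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: the barriers converge.} Start $X$ at $0$, at any age, and let $O$ be the first positive value of $X(T_n)$. Fix $z>0$. If $X$ stays within distance less than $z$ of $z$ between $\tau_z^+$ and the next date, then $O\leq2z$. This wait has mean at most $m(F)$. So $O\to0$ in $\Q$-probability, uniformly in the age. With stationary dates, Lemma \ref{L.Y}(ii) gives $\E e^{\Phi Y}=1/\EQ e^{-\Phi O}\to1$. Hence $\E Y\to0$. By \eqref{E.Z}, $\Z$ and its derivatives converge to those of $W$, locally uniformly on $(0,\infty)$. If $\kappa=0$, it follows that $b_u\to\bar b$.

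Let $\kappa>0$, and let $b$ range over a compact subset of $(\bar b,\infty)$. Locally uniformly in $y\geq0$,
\[
-k(y)\to\int_y^b\Big(1-\frac{W'(z)}{W'(b)}\Big)dz .
\]
The limit vanishes at $y=b$, and the overshoot over $b$ tends to zero. By \eqref{E.kbound} and bounded convergence under $\Q$, $\sup_{y\leq b}|w(y)|\to0$. So $G_b=w-k$ has the displayed limit on $[0,b]$, and $\KK(b)\to\KK_\infty(b)$. By monotonicity, $b_u\to b_u^\infty$. The uniform convergence of $G_b$ then gives $\limsup b_l\leq\bar b<b_u^\infty$.

In both cases, \eqref{E.formula} shows that $v_F(x)-c_FW(x)$ is negligible. As $W(x)>0$, it remains to bound $c_*-c_F$ from below for $F\neq F_*$.

\emph{Step 2: a bound on $D$.} Let $r$ lie in the interval $J$ of Lemma \ref{L.kernel}. From $\log y\geq1-1/y$ and $\E e^{-rA_*}\leq1$,
\[
L(r)\geq\frac{\E e^{-rA_*}-\E e^{-rA}}r=\frac\gamma{r^2}\big(\E e^{-rT}-e^{-r/\gamma}\big)\geq\frac{\omega(F)}{C\gamma}.
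\]
The last step holds because $e^{-rt}$ exceeds its tangent at $t=1/\gamma$ by at least $C^{-1}\gamma^{-2}\chi(\gamma t)$. Also $\E e^{-rA}\geq e^{-rm(F)}$. Lemmas \ref{L.kernel}--\ref{L.D} now give
\[
\inf_{u\geq0}D(u)\geq C^{-1}\gamma^{-2}\omega(F).
\]

\emph{Step 3: the constants.} Let $\kappa=0$. Use \eqref{E.slope} at $b=b_u$, and restrict the integral to a compact subinterval of $(0,\infty)$ with positive $\mu$-measure. This gives $1/c_F-1/c_*\geq C^{-1}\gamma^{-2}\omega(F)$. Both constants converge to $1/W'(\bar b)$, so the claim follows.

Let $\kappa>0$, and let $(b,y)$ be the barriers $(b_u,b_l)$ of $F$. By Lemma \ref{L.w}(i) and \eqref{E.k},
\begin{align*}
\kappa&=w(y)+c_FW(y)-y+b+\E Y-c_F\Z(b),\\
\kappa&\geq w_*(y)+c_*W(y)-y+b+d+\E Y_*-c_*\Z_*(b+d).
\end{align*}
The second line uses two facts about $F_*$. First, $w_*-k_*\leq\kappa$. Second, $\beta_*$ is the minimum of the convex function $c_*\Z_*(z)-z-\E Y_*$ over $z\geq\bar b$, and $b+d\geq\bar b$ for large $\gamma$. Subtracting the two lines and using \eqref{E.intercept}, we get
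\[
(c_*-c_F)\big(\Z_*(b+d)-W(y)\big)\geq\frac{c_F\Z''(b)}\Phi D(0)+w_*(y)-w(y).
\]
By Step 1, $d\to0$, and the factor $\Z_*(b+d)-W(y)$ is bounded above and away from zero. Also $c_F\Z''(b)\to W''(b_u^\infty)/W'(b_u^\infty)>0$. The terms $w(y)$ and $w_*(y)$ are negligible by Lemma \ref{L.w}(iii). Step 2 completes the proof.
\end{proof}

Lemma \ref{L.gap} excludes every competitor except those with negligible $\omega(F)$. To treat these, we need the value of a fixed strategy to depend smoothly on the calendar. Let $\mathbb B$ be the Banach space of Borel functions on $[0,\infty)$ with finite norm $\sup_ye^{-\Phi y/2}|f(y)|$. Define
\[
P_tf(y)=\E_y[e^{-\delta t}f(X(t));t<\tau_0^-].
\]
Since $\psi(\Phi/2)\leq\delta/2$, we have $\|P_t\|\leq e^{-\delta t/2}$.

\begin{lemma}\label{L.smooth}
The map $t\mapsto P_t$ is three times continuously differentiable in operator norm on $(0,\infty)$, and $\|P_t^{(j)}\|\leq Ct^{-15}$ for $t\leq1$ and $j\leq3$.
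\end{lemma}
\begin{proof}
See Appendix B.
\end{proof}

\begin{theorem}\label{T.main}
Assume (CM) and (RV). Let $\kappa\geq0$ and $0<x<b_u^\infty$. There is $\gamma_0$ such that, for every $\gamma\geq\gamma_0$ and every calendar $F\neq F_*$ with frequency $\gamma$ and $m(F)\leq(\log\gamma)^{-3}$,
\[
v_F(x)<v_*(x).
\]
\end{theorem}

\begin{proof}
\emph{Step 1: linearisation in the calendar.} A stationary strategy $\pi$ is a Borel map $y\mapsto\xi(y)\in[0,y]$, and it can be used with any calendar. Put
\[
\Pi f(y)=f(y-\xi(y)),\qquad g(y)=(\xi(y)-\kappa)1_{\{\xi(y)>0\}},\qquad P_F=\int P_t\,F(dt).
\]
Then $\|\Pi\|\leq1$, $\|g\|\leq C$, $\|P_F\|<1$, and
\[
V_F(\cdot\,;\pi)=P_F(I-\Pi P_F)^{-1}g .
\]
The Bellman operator is a contraction on the nondecreasing functions in $\mathbb B$. Its supremum can be restricted to no payment and a countable set of retained levels, so it has Borel near-maximisers. Hence stationary strategies approximate $v_F(x)$ arbitrarily well.

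Let $\mathcal E(\theta)=P_{\theta/\gamma}-P_{1/\gamma}-\gamma^{-1}(\theta-1)P'_{1/\gamma}$. As $\E\gamma T=1$, we have $P_F-P_{F_*}=\E\,\mathcal E(\gamma T)$. By Lemma \ref{L.smooth}, $\|\mathcal E(\theta)\|\leq C\gamma^{15}\chi(\theta)$. For $|\theta-1|\leq1/2$, the operator $\mathcal E(\theta)$ is within $C\gamma^{15}|\theta-1|^3$ of its quadratic Taylor term.

We have $\|(I-\Pi P_{F_*})^{-1}\|\leq C\gamma$. Expand $V_F(x;\pi)$ in a Neumann series in $P_F-P_{F_*}$. The linear term is a functional of norm at most $C\gamma^2$. The remainder is at most $C\gamma^3\|P_F-P_{F_*}\|^2$, provided that $\gamma\|P_F-P_{F_*}\|$ is small. Let $\iota(\theta)$ be the value of the linear functional at $\mathcal E(\theta)$, and put $\mathcal I(F)=\E\iota(\gamma T)$. With $M=34$, for large $\gamma$ and every stationary $\pi$, we obtain
\begin{gather}
|V_F(x;\pi)-V_*(x;\pi)-\mathcal I(F)|\leq\gamma^M\omega(F)^2\qquad\text{if }\omega(F)\leq\gamma^{-M},\label{E.lin}\\
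|\iota|\leq\gamma^M\chi,\qquad|\iota(\theta)-a(\theta-1)^2|\leq\gamma^M|\theta-1|^3\quad\text{if }|\theta-1|\leq\tfrac12.\label{E.iota}
\end{gather}
The function $\iota$ and the number $a$ depend on $\pi$ and $\gamma$, but not on $F$.

\emph{Step 2: a supposed counterexample.} Suppose that, along a sequence $\gamma\to\infty$, there are calendars $F$ as in the theorem with $v_F(x)\geq v_*(x)$. By Lemma \ref{L.gap}, $\omega=\omega(F)>0$ is negligible. Choose a stationary $\pi$ with $V_F(x;\pi)\geq v_*(x)-\omega^2$. Since $V_*(x;\pi)\leq v_*(x)$, \eqref{E.lin} and \eqref{E.iota} give
\begin{equation}\label{E.counter}
\mathcal I(F)\geq-2\gamma^M\omega^2,\qquad V_*(x;\pi)\geq v_*(x)-3\gamma^M\omega .
\end{equation}

\emph{Step 3: amplification.} Put $z=\gamma^{-3M}$, $s=\gamma^{-9M}$ and $\lambda=s/\omega$. Write $\Theta=\gamma T$ and $\omega_0=\E[(\Theta-1)^2;|\Theta-1|\leq z]$. Let $F^\sharp$ be the calendar under which $\gamma T$ has law
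\[
\lambda\,\PP(\Theta\in\cdot\,,|\Theta-1|>z)+\frac{\lambda\omega_0}{2z^2}(\epsilon_{1-z}+\epsilon_{1+z})+(1-p)\epsilon_{\theta^\sharp}.
\]
Here $\epsilon_\theta$ is the point mass at $\theta$, $p\leq s/z^2$ is the mass of the first two terms, and $\theta^\sharp$ is chosen to make the mean one. Then $|\theta^\sharp-1|\leq2s/z<z$, and $s\leq\omega(F^\sharp)\leq2s$.

Beyond the age $(1+z)/\gamma$, the calendars $F^\sharp$ and $F$ have the same residual laws. Hence $m(F^\sharp)\leq m(F)+2/\gamma$, and $F^\sharp\in\mathcal F_\gamma$. By \eqref{E.iota},
\[
|\mathcal I(F^\sharp)-\lambda\mathcal I(F)|\leq2\gamma^Mzs+4\gamma^Ms^2/z^2=6\gamma^{-2M}s .
\]
Apply \eqref{E.lin} to $F^\sharp$, and use \eqref{E.counter}:
\[
v_{F^\sharp}(x)\geq V_{F^\sharp}(x;\pi)\geq v_*(x)-3\gamma^M\omega-2\gamma^Ms\omega-6\gamma^{-2M}s-4\gamma^Ms^2=v_*(x)-o(\gamma^{-2}s).
\]
However, Lemma \ref{L.gap} gives $v_{F^\sharp}(x)\leq v_*(x)-C^{-1}\gamma^{-2}s$ up to a negligible term. As $s$ is a fixed power of $\gamma$, this is a contradiction.
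\end{proof}

\section{Numerical illustration}

Let $X$ be a Brownian motion with drift $\mu_0>0$ and volatility $\sigma$, let $\kappa=0$, and put $\vartheta=(\mu_0^2+2\delta\sigma^2)^{1/2}$. The measure $\mu$ is then a single atom at $(\vartheta+\mu_0)/\sigma^2$. For equally spaced dates, solving $\Z''=0$ with Lemma \ref{L.Y}(iii) gives
\[
b_u=\Big(\bar b-\frac{\sigma^2}{2\vartheta}\Big[\log\frac{2\vartheta^2}{\gamma\sigma^2}+2\sum_{n\geq1}\frac1n\,\mathcal N\Big(-\frac\vartheta\sigma\sqrt{\frac n\gamma}\Big)\Big]\Big)^+,
\]
where $\mathcal N$ is the standard normal distribution function. The square bracket is $-\log\nu(2\vartheta/(\sigma\sqrt\gamma))$, where $\nu$ is the overshoot function of \citet{Sie85}.

Take $\mu_0=1$, $\sigma=2$, $\delta=0.05$ and $\gamma=4$. The barrier is $8.38$ with unrestricted dates, $7.80$ with quarterly dates, and $7.67$ with Poisson dates. Here $\zeta_0(q)=((\vartheta^2+2\sigma^2q)^{1/2}-\vartheta)/\sigma^2$, so $\operatorname{Re}\zeta_0(8\pi i)\approx2.22$. By \eqref{E.eta}, $\eta(b_u)<5\times10^{-8}$. Theorem \ref{T.value} shows that the quarterly barrier is within $3\times10^{-6}$ of the optimum over all quarterly strategies, from every initial surplus. The value near the barrier is about $19$.

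\section{Conclusion}

For spectrally negative L\'evy processes with a completely monotone L\'evy density, the solution of the Poissonian dividend problem with fixed costs extends to every renewal calendar, up to an explicit error. The exponential overshoot is replaced by that of the sampled random walk. Under (RV), at high frequency and below the classical upper barrier, equally spaced dates are exactly and uniquely optimal among calendars with mean residual life at most $(\log\gamma)^{-3}$.

Some cases are not covered. For processes of bounded variation, Theorems \ref{T.value} and \ref{T.order} hold, but we have not shown that the error is small. The threshold $\gamma_0$ is not explicit, and at low frequencies we have ordered only the constants $c_F$, for $\kappa=0$. Calendars that are not of renewal type, such as unequal gaps announced in advance, have not been compared.

\appendix

\section{Proof of Lemma \ref{L.mix}}

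For Poisson dates, $R_z$ and $A$ are both exponential with rate $\gamma$. For equally spaced dates, $R_z$ equals $-a-\tau_z^+$ modulo $1/\gamma$, and $A$ is uniform. The $n$th Fourier coefficient of the law of $R_z$ has modulus $\exp(-z\operatorname{Re}\zeta_0(2\pi in\gamma))$. Parseval's identity and the Cauchy--Schwarz inequality give \eqref{E.eta}.

Now assume (RV). Then $\zeta_0$ is concave and regularly varying with index $1/\alpha$, so $q\zeta_0'(q)/\zeta_0(q)\to1/\alpha<1$. By \eqref{E.CBF}, $\zeta_0(q)=a_0q+\int q(q+r)^{-1}\varsigma(dr)$ with $a_0\geq0$ and $\varsigma\geq0$. Hence, for large $q$,
\[
\operatorname{Re}\zeta_0(iq)=\int\frac{q^2}{q^2+r^2}\varsigma(dr)\geq\int\frac{q^2}{(q+r)^2}\varsigma(dr)=\zeta_0(q)-q\zeta_0'(q)\geq C^{-1}\zeta_0(q).
\]
Next, $q=\zeta_0B(\Phi+\zeta_0)$ with $B$ positive and concave. This gives $\zeta_0(\lambda q)\geq\sqrt\lambda\,\zeta_0(q)$ for $\lambda\geq1$.

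Put $m=m(F)$ and $l=1/\zeta_0(1/m)$, so that $l\leq C\sqrt m$ for $m\leq1$. Under $\Q$, the variable $\tau_l^+/m$ has Laplace exponent $\zeta_0(\lambda/m)/\zeta_0(1/m)$, which tends to $\lambda^{1/\alpha}$ as $m\downarrow0$. By the two bounds above, its characteristic function has modulus at most $\exp(-C^{-1}|\lambda|^{1/2})$ for $|\lambda|\geq1$ and small $m$. So its density converges uniformly to a one-sided stable density, which is positive on $(0,\infty)$. There are therefore $m_0>0$ and $p\in(0,1)$ such that the density is at least $2p$ on $[1,4]$ whenever $m\leq m_0$.

At any initial age, $T_1\leq2m$ with probability at least $1/2$, and $T_1$ is independent of $\tau_l^+$. Thus $(\tau_l^+-T_1)/m$ has density at least $p$ on $[1,2]$. The calendar restarts at $T_1$. Hence the law of the age at $\tau_l^+$ dominates $p$ times a probability measure that does not depend on the initial age.

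The ages at the times $\tau_{nl}^+$ form a Markov chain for which the equilibrium age law is invariant. Under that law, the time to the next date is distributed as $A$. Doeblin's coupling gives $\eta(z)\leq2(1-p)^{\lfloor z/l\rfloor}$, as required. \qed

\section{Proof of Lemma \ref{L.smooth}}

We deduce smoothness of the semigroup from polynomial decay of its resolvent, as in \citet{CrPa69}. Put $\theta=\Phi/2$ and $\Psi(\xi)=\psi(\theta+i\xi)-\delta$. By (CM), there is a nonnegative measure $\varpi$ with
\[
\psi(\theta+z)=\psi(\theta)+\psi'(\theta)z+\frac{\sigma^2z^2}2+\int\frac{z^2}{z+r}\varpi(dr).
\]
For $\xi>0$, the inequality $\xi^2+r^2\leq(\xi+r)^2$ gives
\[
\psi(\theta)-\operatorname{Re}\psi(\theta+i\xi)=\frac{\sigma^2\xi^2}2+\int\frac{\xi^2r}{\xi^2+r^2}\varpi(dr)\geq\xi\psi'(\theta+\xi)-\psi(\theta+\xi)+\psi(\theta).
\]
By (RV), the right side is asymptotic to $(\alpha-1)\psi(\xi)$. Also $\operatorname{Re}\Psi\leq-\delta/2$ everywhere. So $\operatorname{Re}\Psi(\xi)\leq-C^{-1}(1+|\xi|)$. In addition, $|\Psi(\xi)|\leq C(1+\xi^2)$ and $|\Psi'(\xi)|\leq C(1+|\xi|)$.

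Let $P_t^0f(y)=e^{-\delta t}\E f(y+X(t))$ act on functions on $\mathbb R$, with the same weight as in $\mathbb B$. The measure $e^{-\delta t+\theta z}\PP(X(t)\in dz)$ has Fourier transform $e^{t\Psi}$. Apply the inequality $\|g\|_{L^1}\leq C(\|\hat g\|_{L^2}+\|\hat g'\|_{L^2})$ to $\hat g=\Psi e^{t\Psi}$ and to the difference quotients in $t$. It shows that $P_t^0$ is differentiable in norm, with $\|\partial_tP_t^0\|\leq Ct^{-3}$ for all $t>0$.

For real $\lambda$, let $\mathcal R^0_\lambda=\int_0^\infty e^{-i\lambda t}P^0_tdt$. For $|\lambda|\geq1$, split the integral at $t=|\lambda|^{-1/3}$ and integrate the second part by parts. Together with $\|P^0_t\|\leq e^{-\delta t/2}$, this gives $\|\mathcal R_\lambda^0\|\leq C(1+|\lambda|)^{-1/3}$.

Define $\mathcal R_\lambda$ in the same way from $P_t$, and extend $f\in\mathbb B$ by zero. The strong Markov property gives
\[
\mathcal R_\lambda f(y)=\mathcal R_\lambda^0f(y)-\E_y\big[e^{-(\delta+i\lambda)\tau_0^-}\mathcal R^0_\lambda f(X(\tau_0^-));\tau_0^-<\infty\big].
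\]
As $X(\tau_0^-)\leq0\leq y$, we get $\|\mathcal R_\lambda\|\leq2\|\mathcal R_\lambda^0\|$.

By the semigroup property, $12!\,\mathcal R_\lambda^{13}$ is the Fourier transform of $t^{12}P_t$. Hence
\[
t^{12}P_t=\frac{12!}{2\pi}\int_{\mathbb R}e^{i\lambda t}\mathcal R_\lambda^{13}\,d\lambda,\qquad t>0 .
\]
Indeed, Fourier inversion applies to $P_tf(y)$ for continuous $f$ with compact support, since $P_tf(y)$ is then continuous in $t>0$. Both sides are kernels, so the identity extends to $\mathbb B$. The function $(1+|\lambda|)^{3-13/3}$ is integrable. Thus $t^{12}P_t$ has three bounded continuous derivatives in norm, and the lemma follows. \qed

\end{document}
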